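# A Short Proof of Logarithmic Regret for Restless Bandits under an Exogenous Global Markov Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the restless multi-armed bandit problem in which an exogenous Markov chain determines which reward process of each arm is active. Gafni, Yemini and Cohen proposed the LEMP algorithm for this problem and stated a finite-sample logarithmic bound on its regret. We give a short, self-contained analysis of the same algorithm with the same tuning, based on one confidence bound and two deterministic inequalities. The bound as originally printed is false: its leading term lacks a factor $1/\pi_*$, where $\pi_*$ is the smallest stationary probability of a global state. We prove the bound with this factor restored and a new additive constant, and we show by example that both changes are necessary. The proof also lowers the cost of exploitation from logarithmic to bounded.

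## I. Introduction

In a restless multi-armed bandit (RMAB) problem, a player repeatedly selects one of $N$ arms, all of which change state whether or not they are selected. Gafni, Yemini and Cohen [1] added a global Markov chain that modulates every arm. Their main theorem bounds the regret of their Learning under Exogenous Markov Process (LEMP) algorithm. This paper is about the proof of that theorem.

### A. Applications

The leading application in [1] is spectrum access, where the global chain describes a licensed user and the local chains describe fading. A licensed user may be active only rarely, so the effect of rare global states on the regret matters in practice.

### B. Performance Measure

As in [1], the benchmark is a genie that knows the global transition matrix and the stationary mean rewards. After seeing a global state, it picks an arm of highest expected value for the next slot.

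### C. Main Results

1) *A Shorter Analysis:* The proof in [1] traps the estimated exploration rates from both sides after a random time $T_1$ and bounds $\mathbb E[T_1]$. It then runs a second large-deviation analysis for exploitation. Both parts rest on Lezaud's inequality [5]. We use a single confidence bound, from which the correctness of exploitation and the limit on exploration each follow in a few lines. We need no $T_1$ and quote no concentration inequality for Markov chains.

2) *The Regret Bound:* We keep the algorithm, its tuning constants and the arm-dependent rates $A_i$ of [1], and we obtain an explicit bound at every horizon (Theorem 1). It implies the bound of [1] with $A_i/\pi_*$ in place of $A_i$, up to the additive constant. For one global state and a natural tie-breaking rule, it implies that bound verbatim (Corollary 1).

3) *Necessity of the Correction:* The inequality printed in [1] fails on an instance with two arms and two global states (Section V). The proof of [1, Lemma 3] bounds *all* the samples of an arm by $A_i\log t$, whereas the algorithm's test bounds only those taken in *one* global state.

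### D. Related Work

The closest work is [1], and we know of no other proof for LEMP. Its geometric phases and the way of counting them come from [2], its adaptive rates from [3], and regenerative sampling from [4]. Comparing a gap with two confidence radii is the standard argument of [6]. For a different model and algorithm, Barak et al. [7] also obtain a bounded exploitation cost, and they also pay for the time needed to visit every state.

Our concentration lemma combines known devices. The Poisson equation is used for this purpose in [8], and hitting times in [9]. The variance proxies there are quadratic in a time scale of the chain, while the tuning of LEMP calls for one that is linear in the inverse eigenvalue gap. We get this from a multiplicative supermartingale of Donsker–Varadhan type [10]. Controlling the Poisson solution by Kemeny's constant goes back to Seneta [11]. For Hoeffding inequalities in terms of an operator norm, see [12], [13].

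## II. System Model and Problem Formulation

There are $N\ge2$ arms. The global chain $(s_n)$ has state space $\mathcal S$, transition matrix $(p_{ss'})$ and stationary law $(\pi_s)$. For each arm $i$ and each $s\in\mathcal S$, a local chain $X_s^i(n)$ moves on a set $\mathcal X_s^i$ of positive rewards. It has transition matrix $P_s^i$, stationary law $\pi_s^i(\cdot)$ and stationary mean $\mu_s^i$. All chains are finite, irreducible, aperiodic and mutually independent, and they move in every slot. Initial states are arbitrary, and reversibility is not assumed.

In slot $n$ the player chooses an arm $\phi(n)$ from past observations and receives $X^{\phi(n)}_{s_n}(n)$. For each $i$ the sets $\mathcal X_s^i$ are disjoint, so the reward reveals $s_n$. Values and gaps are
$$V_s^i=\sum_{s'}p_{ss'}\mu_{s'}^i,\qquad V_s^*=\max_iV_s^i,\qquad d_s^i=V_s^*-V_s^i. \tag{1}$$
Let $\Delta_s$ be the least positive value of $(d_s^i)^2$. The player knows a number $0<\Delta\le\min_s\Delta_s$.

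The genie's arm $i_n^*$ maximizes the value at the last observed state, which we write as $s_{n-1}$. The regret is
$$r(t)=\sum_{n=1}^t\Big(X^{i_n^*}_{s_n}(n)-X^{\phi(n)}_{s_n}(n)\Big)\,\mathbb 1\{d^{\phi(n)}_{s_{n-1}}>0\}. \tag{2}$$

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $x_{\max}$, $V^*_{\max}$ | largest reward, and $\max_sV_s^*$ |
| $\lvert\mathcal X_{\max}\rvert$ | largest number of states of a local chain |
| $\pi_{\min}$, $\hat\pi_{\max}$ | least $\pi_s^i(x)$, and largest $\max\{\pi_s^i(x),1-\pi_s^i(x)\}$ |
| $\bar\lambda_{\min}$ | $1-\max_{i,s}\lambda_s^i$, where $\lambda_s^i$ is the second largest eigenvalue modulus of $P_s^i$ |
| $M^i_{\max}$ | largest mean hitting time between distinct states of a local chain of arm $i$ |
| $\kappa$ | $2\lvert\mathcal X_{\max}\rvert/\bar\lambda_{\min}$, which is at least $1$ |
| $\pi_*$ | $\min_s\pi_s$ |
| $m$ | largest mean hitting time between distinct global states ($0$ if there is only one) |
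| $M^i$, $M$ | largest mean wait, from any state of the system, until arm $i$ next shows a given reward, and $\max_iM^i$ |

The last four rows do not appear in [1]. Each pair $(s_n,X_s^i(n))$ is an irreducible chain, so $M<\infty$. Clearly $M\ge\max\{1,m\}$. Eigenvalues may be complex, so we order them by modulus; Remark 1 treats other conventions. Unmarked logarithms are natural, and "time $u$" means the end of slot $u$.

## III. The LEMP Algorithm

We restate the algorithm of [1] and record the elementary facts about it that we need.

### A. Estimators

Certain slots, specified below, are *kept*. Let $T_s^i(u)$ count the kept slots of arm $i$ with global state $s$ up to time $u$, and let $\hat\mu_s^i$ be their average reward. Let $N_s$ and $N_{ss'}$ count all visits to $s$ and all transitions $s\to s'$, and put $\hat p_{ss'}=N_{ss'}/N_s$. Estimates based on no data are $0$. Substituting $\hat p$ and $\hat\mu$ in (1) gives $\hat V_s^i$ and $\hat d_s^i$. For parameters $\epsilon>0$ and $L$, set
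$$\hat D_s^i=\frac{4L}{\max\{\Delta,\ (\hat d_s^i)^2-\epsilon\}}. \tag{3}$$

### B. Exploration Phases

Initially each arm is played once, and that slot is kept. The $k$th subsequent exploration phase of arm $i$ has two sub-blocks. In SB1 the arm is played until its last kept reward reappears. In SB2 it is played for $4^k$ more slots, which are kept.

The kept blocks of an arm thus have lengths $1,4,16,\dots$, and at most $1+\log_2u$ of them have begun by slot $u$. A phase that starts with $n$ kept slots ends with $4n+1$.

Call the sequence of global states in the kept slots of arm $i$ its *kept path*. **The kept path is a Markov chain with matrix $(p_{ss'})$.** Indeed, the time just before a kept slot is a stopping time, at which the global state equals that of the previous kept slot. The claim follows from the strong Markov property. Should the path be finite, we prolong it with independent transitions.

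### C. Exploitation Phases

The $k$th exploitation phase lasts $2\cdot4^{k-1}$ slots. The estimates are frozen at its start, and after observing $s$ the player selects an arm maximizing $\hat V_s^i$. If the earlier exploitation phases took $n$ slots in total, this one takes $3n+2$.

Consequently, a phase of either kind that starts at time $u\ge2$ has conditional expected length at most $M+3u+2\le5Mu$.

### D. Phase Selection Conditions

The constants of [1] are
$$I_L=\frac{\bar\lambda_{\min}}{3072\big((x_{\max}+2)^2|\mathcal X_{\max}|\hat\pi_{\max}|\mathcal S|(V^*_{\max}+2)\big)^2},\qquad I_G=\frac1{128\big((x_{\max}+2)|\mathcal S|(V^*_{\max}+2)\big)^2}.$$
Since $|\mathcal X_{\max}|\hat\pi_{\max}\ge1$, we have $I_L\le I_G$. Put
$$L_0=\frac1{16(V^*_{\max}+2)^2I_L},\qquad c=\frac2{\epsilon^2I_L}=\frac{32(V^*_{\max}+2)^2L_0}{\epsilon^2}. \tag{4}$$
The requirement on $L$ in [1] is exactly $L\ge L_0$. From $(x_{\max}+2)^2\ge8x_{\max}$ and $(|\mathcal X_{\max}|\hat\pi_{\max})^2\ge|\mathcal X_{\max}|/2$ we get
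$$L_0\ge3072\,x_{\max}^2|\mathcal S|^2\kappa. \tag{5}$$

At a time $u$ between phases, arm $i$ is *eligible* if
$$T_s^i(u)\le\max\{\hat D_s^i(u),\,c\}\log u\quad\text{for some }s. \tag{6}$$
LEMP explores an eligible arm if there is one, and exploits otherwise. A second test in [1] triggers exploration when $N_s(u)\le2\log u/(\epsilon^2I_G)$. It needs no separate treatment: since $T_s^i\le N_s$ and $I_L\le I_G$, every arm is then eligible.

The choice among eligible arms is left open in [1], and we allow any rule. We call a rule *floor-first* if it picks an arm with $\min_sT_s^i(u)\le c\log u$ whenever one exists.

## IV. Regret Analysis

The rates of [1] are
$$A_i=\begin{cases}\max\Big\{c,\ \max_s\dfrac{4L}{(d_s^i)^2-2\epsilon}\Big\}&\text{if }(d_s^i)^2-2\epsilon>\Delta_s\text{ for all }s,\\[2mm] \bar A:=\max\{c,\ 4L/\Delta\}&\text{otherwise.}\end{cases}$$
We have omitted the term $2/(\epsilon^2I_G)$, which is at most $c$. In both cases,
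$$A_i\ge c\qquad\text{and}\qquad A_i\ge\frac{4L}{\max\{\Delta,\ (d_s^i)^2-2\epsilon\}}\quad\text{for all }s. \tag{7}$$

**Theorem 1.** *Run LEMP with $\epsilon>0$, $L\ge L_0$ and any rule for choosing among eligible arms. Let*
$$b_i(t)=\frac{A_i\log t}{\pi_*}+3|\mathcal S|m\sqrt{A_i\log t+1},\qquad C=32N|\mathcal S|M(\bar A+1).$$
*Then for every $t\ge1$,*
$$\mathbb E[r(t)]\le x_{\max}\bigg[\sum_{i=1}^N\Big(4b_i(t)+1+M^i\log_4\big(3b_i(t)+1\big)\Big)+\frac M\kappa+5MC^4\bigg]. \tag{8}$$
*For a floor-first rule, the term $5MC^4$ can be deleted.*

For comparison, [1, Theorem 1] asserts that
$$\mathbb E[r(t)]\le x_{\max}\bigg[\sum_{i=1}^N\Big(4A_i\log t+1+M^i_{\max}\log_4(3A_i\log t+1)\Big)+\Gamma\Big\lceil\log_4\big(\tfrac32t+1\big)\Big\rceil\bigg]+\beta. \tag{9}$$
Here $\Gamma=6N|\mathcal S|^2(|\mathcal X_{\max}|/\pi_{\min}+2)\max_s\pi_s$, and the bound given there for the constant $\beta$ does not involve $(p_{ss'})$. The term with $\Gamma$ pays for exploitation. In (8), exploitation costs only a constant.

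**Corollary 1.** *(i) Inequality (9) holds for all $t$ with each $A_i$ replaced by $A_i/\pi_*$, for some $\beta$ independent of $t$. (ii) If $|\mathcal S|=1$ and the rule is floor-first, (9) holds as printed, even with $\beta=0$.*

The corollary is derived in Appendix E. The proof of the theorem uses one definition.

**Definition 1.** An exploitation phase is *regular* if its choice for every global state is optimal for that state. An exploration phase of arm $i$ starting at time $u$ is *regular* if $\min_sT_s^i(u)\le A_i\log u$.

*Proof of Theorem 1.* Lemmas 1 and 2 show that irregular phases are rare, and Lemma 3 counts the regular exploration slots. Lemma 4 enters only for rules that are not floor-first. The four lemmas are proved in Appendices A–D. For $u\ge N$, define the events
$$G_u=\Big\{T_s^i(u)\big(\hat V_s^i(u)-V_s^i\big)^2\le L_0\log u\ \text{ for all }i,s\Big\},\qquad B_u=\Big\{\min_{i,s}T_s^i(u)<\tfrac c2\log u\Big\}.$$

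**Lemma 1.** $\mathbb P(G_u^c)\le u^{-10}/\kappa$.

**Lemma 2.** *A phase starting at time $u$ is regular on $G_u\setminus B_u$. Under a floor-first rule it is regular on all of $G_u$.*

**Lemma 3.** *The initial slot of arm $i$ and its regular exploration phases starting before time $t$ have expected total length at most $4b_i(t)+1+M^i\log_4(3b_i(t)+1)$.*

**Lemma 4.** $\mathbb P(B_u)\le(C\log u/u)^4$.

Each slot costs at most $x_{\max}$, and regular exploitation costs nothing. By Lemma 3, it remains to count the slots of irregular phases. Regularity is determined when a phase starts, so by Section III-C their expected number is at most
$$\sum_{u\ge N}5Mu\,\big(\mathbb P(G_u^c)+\mathbb P(B_u)\big)\le\frac{5M}\kappa\sum_{u\ge2}u^{-9}+5MC^4\sum_{u\ge2}\frac{\log^4u}{u^3}\le\frac M\kappa+5MC^4.$$
The last series is below $1$, because its summand is unimodal on $[1,\infty)$ with integral $3/4$ and maximum below $0.06$. Under a floor-first rule, the terms $\mathbb P(B_u)$ are absent. ∎

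## V. Examples

Take $N=2$ and $\mathcal S=\{0,1\}$, and let every local chain be i.i.d. and uniform on its set:
$$\mathcal X_0^1=\{5,6\},\quad\mathcal X_1^1=\{7,8\},\quad\mathcal X_0^2=\{1,2\},\quad\mathcal X_1^2=\{3,4\}.$$
Arm 1 is always optimal, the gap is $4$, and each play of arm 2 costs at least $3$. Choose $\Delta=16$, $\epsilon=1$ and $L=L_0=7.68\cdot10^6$.

For every global matrix we have $5.5\le V^*_{\max}\le7.5$, $A_1=A_2=c>L_0$ and $\Gamma\le288$. The right side of (9) is therefore at most $(65+o(1))\,c\log t$.

*1) A rare global state.* Let the global states be i.i.d. with $\mathbb P(s_n=1)=\pi_*\le1/2$. Then $s_n$ is independent of $\phi(n)$, so the expected number of plays of arm 2 is at least $\mathbb E[T_1^2(t)]/\pi_*$. Lemma 4 gives $\mathbb E[T_1^2(t)]\ge(\frac12-o(1))\,c\log t$. Hence, for every rule,
$$\mathbb E[r(t)]\ge\Big(\frac3{2\pi_*}-o(1)\Big)c\log t.$$
With $\pi_*=1/50$ the coefficient is $75$, so (9) fails for all large $t$, whatever the constant $\beta$. Letting $\pi_*\to0$ shows that the factor $1/\pi_*$ in Theorem 1 has the right order.

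*2) A slow global chain.* Let the global state flip with probability $\rho$ in each slot, so that $\pi_*=1/2$. Use a floor-first rule that prefers arm 2. Until the first flip both arms have a zero count, so arm 2 is played from slot 2 on. Thus
$$\mathbb E[r(t)]\ge3(t-1)(1-\rho)^{t-1}.$$
With the $\beta$ of [1], the right side of (9) is $O(\log t)$ uniformly in $\rho$, even after $A_i$ is replaced by $A_i/\pi_*$. Fixing a large $t$ and letting $\rho\to0$ shows that this $\beta$ cannot be retained either.

## VI. Conclusion

The logarithmic regret of LEMP follows from one confidence bound and a count of visits of the global chain. The arm-dependent rates of [1] are valid once they are divided by the frequency of the rarest global state, and exploitation contributes only a constant. We have not tried to optimize the additive constant for arbitrary tie-breaking.

## Appendix A. Proof of Lemma 1

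Let $Q$ be a finite irreducible transition matrix with stationary law $\nu$ and eigenvalues $1,\lambda_2,\lambda_3,\dots$. Let $H(y,z)$ be the mean hitting time of $z$ from $y$, with $H(z,z)=0$. We use two textbook facts [14, Sec. 4.4], [15]. The mean return time to $z$ is $1/\nu(z)$, and for every $y$,
$$\sum_z\nu(z)H(y,z)=\sum_{j\ge2}\frac1{1-\lambda_j}=:\operatorname{Kem}(Q). \tag{10}$$

**Lemma 5.** *Let $(Y_k)_{k\ge1}$ be a Markov chain with matrix $Q$ relative to a filtration $(\mathcal F_k)$, and suppose $\operatorname{Kem}(Q)\le\kappa$. Let $f$ take values in $[0,1]$. Select indices by $\mathcal F_k$-measurable indicators $w_k$. For $n,J\ge1$ and $\eta>0$, consider the event that the first $n$ selected indices exist, form at most $J$ runs of consecutive integers, and give an average of $f(Y_k)$ farther than $\eta$ from $\nu(f)$. This event has probability at most $2^{J+1}e^{-n\eta^2/(4\kappa)}$.*

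*Proof.* We may assume $\eta\le1$. Put
$$g=f-\nu(f),\qquad h(y)=\sum_z\nu(z)\big(1-f(z)\big)H(y,z).$$
By (10), $0\le h\le\kappa$. Conditioning on the first step gives
$$H(y,z)-\sum_{y'}Q(y,y')H(y',z)=1-\frac{\mathbb 1\{y=z\}}{\nu(z)},$$
and hence $h-Qh=g$.

Let $\theta=\eta/(2\kappa)$ and $v=1+\theta h$, so that $1\le v\le2$. Then $Qv=v-\theta g\le ve^{-\theta g/v}$. Since $g\le1$ and $0\le1-1/v\le\theta\kappa$, it follows that
$$e^{\theta g-\theta^2\kappa}\,Qv\le v. \tag{11}$$

Let $J_k$ count the runs begun by index $k$. Put $w_0=0$, $Z_0=1$ and
$$E_k=2^{-J_k}\exp\sum_{l\le k}w_l\big(\theta g(Y_l)-\theta^2\kappa\big),\qquad Z_k=E_k\,\big(Qv(Y_k)\big)^{w_k}.$$
We claim that $Z_{k+1}\le E_k\,v(Y_{k+1})^{w_k}$. If $w_{k+1}=0$, this holds because $v\ge1$. If a run continues, it is (11). If a run begins, it follows from (11) and $v\le2$.

So $Z$ is a nonnegative supermartingale, and $Z_k\ge E_k$. An upward deviation of the stated kind forces
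$$\sup_kZ_k\ge2^{-J}e^{n(\theta\eta-\theta^2\kappa)}=2^{-J}e^{n\eta^2/(4\kappa)}.$$
Apply the maximal inequality $\mathbb P(\sup_kZ_k\ge z)\le1/z$, and repeat the argument with $1-f$. ∎

Now fix $u\ge N$, and let $\eta(n)=10\sqrt{\kappa\log u/n}$, with $\eta(0)=\infty$. Let $q^i_{ss'}$ be the number of transitions $s\to s'$ in the kept path of arm $i$ up to time $u$, divided by $T_s^i$. We claim that, for fixed indices, each of the inequalities
$$|\hat\mu_s^i-\mu_s^i|\le x_{\max}\,\eta(T_s^i),\qquad|\hat p_{ss'}-p_{ss'}|\le\eta(N_s),\qquad|q^i_{ss'}-p_{ss'}|\le\eta(T_s^i) \tag{12}$$
fails with probability at most $u^{-20}$.

**Step 1: Rewards.** Let $Y_k$ be the value of $X_s^i$ at the $k$th visit of the global chain to $s$, and let $\mathcal F_k$ be the history of the whole system up to that visit. By independence of the chains, $Y$ is a Markov chain with matrix $Q=\mathbb E[(P_s^i)^R]$, where $R\ge1$ is the return time to $s$.

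This matrix has stationary law $\pi_s^i$, and it is irreducible because every power of $P_s^i$ is. Triangularizing $P_s^i$ shows that each of its eigenvalues $\lambda$ becomes $\mathbb E[\lambda^R]$, of modulus at most $|\lambda|$. Hence $\operatorname{Kem}(Q)\le|\mathcal X_{\max}|/\bar\lambda_{\min}\le\kappa$.

Select the visits that are kept slots of arm $i$. Each kept block contributes at most one run. Apply Lemma 5 with $f(y)=y/x_{\max}$ and $J=\lfloor1+\log_2u\rfloor$, and sum over $n\le u$. The failure probability is at most $u\cdot4u\cdot u^{-25}\le u^{-20}$.

**Step 2: Transitions.** In the global chain, and likewise in the kept path, the states following successive visits to $s$ are i.i.d. Let $S_n$ count the occurrences of $s'$ among the first $n$ of them. Hoeffding's inequality [16] gives $\mathbb P(|S_n-np_{ss'}|>a)\le2e^{-2a^2/n}$. So, outside an event of probability at most $2u^{-127}$,
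$$|S_n-np_{ss'}|\le8\sqrt{n\kappa\log u}\quad\text{for all }n\le u.$$
An initial segment with $n\ge1$ visits to $s$ contains $S_n$ or $S_{n-1}$ transitions $s\to s'$. These differ by at most $1\le2\sqrt{n\kappa\log u}$, which proves the claim.

**Step 3: Values.** Suppose all the inequalities (12) hold. Fix $i,s$ with $T:=T_s^i\ge1$. For each $s'$, write $p,\hat p,q$ for the entries indexed by $ss'$, and write $\mu,\hat\mu$ for $\mu_{s'}^i,\hat\mu_{s'}^i$. Then
$$\hat p\hat\mu-p\mu=(\hat p-p)\hat\mu+(p-q)(\hat\mu-\mu)+q(\hat\mu-\mu).$$
Since $N_s\ge T$, each of the first two terms is at most $x_{\max}\eta(T)$ in absolute value. So is the third. Indeed, the kept path visits $s'$ at least $qT$ times, and for $q>0$ we have $q\,\eta(qT)=\sqrt q\,\eta(T)\le\eta(T)$.

Summing over $s'$ and using (5),
$$T(\hat V_s^i-V_s^i)^2\le900\,x_{\max}^2|\mathcal S|^2\kappa\log u\le L_0\log u.$$
Thus $\mathbb P(G_u^c)\le3N|\mathcal S|^2u^{-20}$. As $u\ge N$, this is at most $u^{-10}/\kappa$ when $u\ge3|\mathcal S|^2\kappa$. For smaller $u$ the event $G_u$ is certain, by (5) and $T(\hat V_s^i-V_s^i)^2\le u\,x_{\max}^2$. ∎

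**Remark 1 (other readings of [1]).** The proof also covers the following variants.

- The quantity $\bar\lambda_{\min}$ may be the gap of the multiplicative symmetrization, as in [5]. Then $|\lambda|^2\le1-\bar\lambda_{\min}$, so $1-|\lambda|\ge\bar\lambda_{\min}/2$ and still $\operatorname{Kem}(Q)\le\kappa$.
- A local chain may move only while its own global state is current. In that case, and whenever $|\mathcal S|=1$, we have $Q=P_s^i$. In these two cases eigenvalues may be ordered by real part instead of modulus.
- The pseudocode of [1] also records the last slot of SB1 as a sample. Lemma 5 permits this selection. Leave such slots out of the kept path, and let $T$ in Step 3 be the count along that path. Each of them repeats a different kept sample, so $T\le T_s^i\le2T$. The constant $900$ becomes $1800$, which (5) still covers.

## Appendix B. Proof of Lemma 2

All estimates are taken at time $u$, and $G_u$ is assumed.

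**Exploitation.** No arm is eligible, so $T_s^i>\hat D_s^i\log u$ for all $i,s$. Therefore
$$|\hat V_s^i-V_s^i|<\sqrt{L/\hat D_s^i}\le\tfrac12\big(\sqrt\Delta+\hat d_s^i\big).$$
Let $j$ be the arm chosen for $s$, so that $\hat d_s^j=0$, and let $k$ be optimal for $s$. Then
$$d_s^j+\hat d_s^k=(V_s^k-\hat V_s^k)+(\hat V_s^j-V_s^j)<\sqrt\Delta+\tfrac12\hat d_s^k.$$
Hence $d_s^j<\sqrt\Delta$, which forces $d_s^j=0$.

**Exploration.** Outside $B_u$, (4) shows that every value estimate has error at most $\sqrt{2L_0/c}=\epsilon/(4(V^*_{\max}+2))$. Every gap estimate has at most twice this error. Since $0\le d_s^i\le V^*_{\max}$,
$$(\hat d_s^i)^2\ge(d_s^i)^2-2d_s^i\,|\hat d_s^i-d_s^i|\ge(d_s^i)^2-\epsilon.$$
By (3) and (7), $\max\{\hat D_s^i,c\}\le A_i$. So (6) makes the phase regular.

On $B_u$, a floor-first rule explores an arm with $\min_sT_s^i\le c\log u$, and such a phase is regular because $c\le A_i$. ∎

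## Appendix C. Proof of Lemma 3

We first recall Kac's moment bound. If the hitting time $\xi$ of a set has mean at most $h$ from every starting state, then
$$\mathbb E[\xi^k]\le k!\,h^k. \tag{13}$$
This follows by induction from $\xi^k\le k\sum_{0\le n<\xi}(\xi-n)^{k-1}$ and the Markov property at time $n$.

For $a\ge0$, let $R_s$ be the number of entries of the kept path of arm $i$ before its $(\lfloor a\rfloor+1)$th visit to $s$. Put $\tau_i(a)=\max_sR_s$.

The $k$th exploration phase starts with $n=(4^k-1)/3$ kept slots and ends with $4n+1$. If $\min_sT_s^i\le a$ at its start, then $n\le\tau_i(a)$. So the phases that start with $\min_sT_s^i\le a$ satisfy
$$\#\{\text{kept slots, with the initial one}\}\le4\tau_i(a)+1,\qquad\#\{\text{phases}\}\le\log_4\big(3\tau_i(a)+1\big). \tag{14}$$

Each $R_s$ is a sum of independent terms: one hitting time and $\lfloor a\rfloor$ return times of the global chain. A return time has mean $1/\pi_s$, and it equals one plus a hitting time from a random state. Thus $\mathbb E[R_s]\le m+a/\pi_*$, and (13) gives $\operatorname{Var}(R_s)\le2m^2(a+1)$. Therefore
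$$\mathbb E[\tau_i(a)]\le\max_s\mathbb E[R_s]+\sum_s\sqrt{\operatorname{Var}(R_s)}\le\frac a{\pi_*}+3|\mathcal S|m\sqrt{a+1}.$$

Take $a=A_i\log t$. The right side is then $b_i(t)$, and (14) covers all regular phases starting before $t$. Given the history at its start, each SB1 has mean length at most $M^i$. Taking expectations in (14) and applying Jensen's inequality to the logarithm proves the lemma. ∎

## Appendix D. Proof of Lemma 4

For $u<100$ the bound exceeds $1$, so let $u\ge100$. Let $W$ be the number of slots up to $u$ that lie outside exploitation phases.

An exploitation phase starting at a time $u'\le u$ requires every count to exceed $c\log u'$. On $B_u$ this gives $u'<\sqrt u$, so the phase ends by time $4\sqrt u+2\le u/2$. Hence $B_u$ implies $W\ge u/2$.

Every exploration phase starting before $u$ has $\min_sT_s^i\le a:=\bar A\log u$, so (14) applies to it. By (13), each summand of $R_s$ has $L^4$ norm at most $1+3m\le4M$, and each SB1 has $L^4$ norm at most $3M$. Each arm has begun at most $1+\log_2u\le2\log u$ blocks SB1. Minkowski's inequality gives
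$$\|W\|_4\le N\big[16|\mathcal S|M(a+1)+1+6M\log u\big]\le\tfrac12C\log u.$$
Markov's inequality for $W^4$ completes the proof. ∎

## Appendix E. Proof of Corollary 1

(i) The right side of (8) equals $4x_{\max}\sum_i(A_i/\pi_*)\log t+O(1+\sqrt{\log t})$. The remainder is at most $x_{\max}\Gamma\lceil\log_4(\frac32t+1)\rceil$ plus a constant.

(ii) Here $\pi_*=1$ and $m=0$, so $b_i(t)=A_i\log t$. Conditioning on one step gives $M^i\le M^i_{\max}+1$. By (10), $M^i_{\max}\le\kappa/\pi_{\min}$, so $M/\kappa\le2/\pi_{\min}$.

If $A_i\log t\ge t$ for some $i$, then (9) follows from $r(t)\le x_{\max}t$. Otherwise the bracket in (8), without $5MC^4$, exceeds the sum over $i$ in (9) by at most
$$N\log_4(3t+1)+\frac2{\pi_{\min}}\le\Gamma\Big\lceil\log_4\big(\tfrac32t+1\big)\Big\rceil.$$
This gives (9) with $\beta=0$. ∎
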